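# A Sharp Sensor–Actuator Trade-off for Deterministic Resilient Consensus Under Sign-Reversing Deception Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a deception attack may reverse control directions while it also corrupts the sensors. The agents are uncertain strict-feedback systems of any order on a strongly connected, attack-free graph. The multiplicative sensor weights are bounded, bounded away from zero and $\alpha$-Hölder, and the output weight is common to all agents. The control coefficients, which include the actuator weight, are bounded and may change sign without any dwell time, but their integrals move by at least $c\delta^p$ in every window of length $\delta\le1$. We construct one deterministic controller that knows neither the dynamics, nor $\alpha$ and $p$, nor any bound. Whenever
$$p(2-\alpha)<2,$$
it keeps all signals bounded, keeps the measured outputs in prescribed tubes, and reaches practical consensus by an attack-independent time. The condition is sharp. If $p(2-\alpha)>2$, no deterministic controller, even a centralized one, guarantees a well-posed closed loop for agents of order at least two. If $p(2-\alpha)=2$, the objective fails for every deterministic controller that, like ours, exchanges no measurements.

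## I. Introduction

Consensus protocols for multiagent systems (MASs) rely on sensor and actuator data that an adversary may alter. In a widely used model of deception, each transmitted signal is multiplied by an unknown time-varying weight [1]–[3]. A sensor weight distorts what the controller sees, and a negative actuator weight turns negative feedback into positive feedback. An attacker who can invert a command once can also do so repeatedly. It is therefore natural to ask how much reversal feedback can tolerate, and whether sensor deception lowers this tolerance.

Several techniques address unknown control directions. Nussbaum gains [4], [5], switching logic [6], and prescribed-performance or funnel controllers [7], [8] deal with a direction that is unknown but fixed. Yu, Wang and Yan [1] combine Nussbaum gains with finite-time reference systems for second-order agents attacked on both channels. Intermittent reverse actuator faults are studied in [9]. Extremum seeking gives semiglobal practical stability for sign-changing coefficients [10] and for directions that switch with a dwell time [11]. It has recently been applied to strict-feedback tracking with a nonvanishing gain [12].

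Two limitations remain. The design in [1] differentiates the corrupted states, so it needs sensor weights with bounded derivatives, and its Nussbaum lemma needs coefficients of fixed sign. Moreover, the cited results are sufficient conditions. To our knowledge, the boundary between tolerable and intolerable two-channel attacks has not been identified.

We locate this boundary in terms of the Hölder exponent $\alpha$ of the sensor weights and the excitation exponent $p$ of the control coefficients. The contributions are as follows.

1. Under Assumptions 1–3 below, a single model-free controller achieves resilient consensus with bounded signals whenever $p(2-\alpha)<2$ (Theorem 1). This region admits nowhere differentiable sensor weights and reversals that accumulate in finite time. The settling time and the transient of the measured outputs, both left for future work in [1], obey bounds that are known at the initial time.
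2. Above the curve $p(2-\alpha)=2$, every deterministic controller fails for agents of order at least two. On the curve, every deterministic controller with the information pattern of [1] fails (Theorem 2). For that pattern, the condition is thus necessary and sufficient.
3. If reversals are unrestricted, even a randomized controller cannot keep the signals bounded (Theorem 3).

Some ingredients have precedents. Changing the sign and the gain when an error crosses successive levels is in the spirit of [6]. Acting in proportion to the distance from a barrier resembles portfolio insurance [13], and profiting from a path of unknown direction is known from model-free trading [14], [15]. Hiding an actuator attack behind a sensor attack is the idea of covert attacks [16].

Section II states the problem. Section III gives the design, its analysis and the converse results. Section IV contains examples, and Section V concludes.

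*Notations:* For $0<\alpha\le1$, a function $w$ is *$\alpha$-Hölder* if $|w(t)-w(s)|\le H|t-s|^\alpha$ for some $H$ and all $|t-s|\le1$. Its piecewise linear interpolant $w_h$ with mesh $h\le1$ then satisfies
$$|w-w_h|\le Hh^\alpha,\qquad |\dot w_h|\le Hh^{\alpha-1}.\tag{1}$$
A Hölder function on a bounded interval is first continued as a constant. An *$\alpha$-weight* is an $\alpha$-Hölder function that is bounded and bounded away from zero. Differential equations hold almost everywhere.

## II. Problem Formulation

### A. System Model

For $i=1,\dots,N$, agent $i$ has order $n\ge1$ and obeys
$$\begin{aligned}\dot x_{i,k}&=f_{i,k}(t,x_{i,1},\dots,x_{i,k})+g_{i,k}(t)x_{i,k+1},\quad k<n,\\ \dot x_{i,n}&=f_{i,n}(t,x_i)+g_{i,n}(t)\check u_i,\qquad y_i=x_{i,1}.\end{aligned}\tag{2}$$
The functions $f_{i,k}$ and $g_{i,k}$ and the initial states are unknown. Disturbances are included in $f_{i,k}$.

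### B. Network Topology

The agents communicate over a strongly connected directed graph, and $\mathbf N_i$ denotes the neighbors of agent $i$. As in [1], these links are not attacked.

### C. Attack Behavior

The controller of agent $i$ receives $\check x_{i,k}$ and sends $u_i$, where
$$\check x_{i,k}=\varrho_{i,k}(t)x_{i,k},\qquad \check u_i=\varrho_{ai}(t)u_i.\tag{3}$$
As in [1], the output weight $\varrho_{i,1}=\varrho_o$ is common to all agents. Write $\check y_i=\check x_{i,1}$ and $\underline\varrho_o=\inf|\varrho_o|$. The *control coefficients* are $b_{i,k}=g_{i,k}$ for $k<n$ and $b_{i,n}=g_{i,n}\varrho_{ai}$.

We measure reversals by the cancellation they cause.

**Definition 1.** For a bounded measurable function $b$ on $[0,\infty)$, let
$$\mu_b(\delta)=\inf_{t\ge0}\ \max_{0\le s\le\delta}\Big|\int_t^{t+s}b\,\Big|.$$
For $p\ge1$, we call $b$ *$p$-exciting* if $\mu_b(\delta)\ge c\delta^p$ for some $c>0$ and all $\delta\in(0,1]$.

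Since $\mu_b$ is nondecreasing, it suffices to check small $\delta$. A larger $p$ permits faster reversals.

### D. Control Objective

A *deterministic strategy* is any rule that computes the inputs at time $t$ from the measurements of all agents on $[0,t]$. It is *local* if $u_i$ depends only on $\check x_i$ and on signals that are independent of all measurements. The controller of [1] is local, since its agents exchange only autonomous reference states.

The closed loop is *well posed* if it has a solution on $[0,\infty)$, every solution on an interval $[0,T)$ is a restriction of that solution, and the inputs are right-continuous with left limits. This allows continuous, sampled, hysteretic and non-Zeno event-triggered inputs. It excludes ideal sliding modes.

Given $\epsilon_i>0$ and $\bar\epsilon=\max_i\epsilon_i$, the objective has three parts.

- **(O1)** The closed loop is well posed, and all states and inputs are bounded on $[0,\infty)$.
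- **(O2)** $|y_i-y_j|\le2\bar\epsilon/\underline\varrho_o$ for all $i,j$ and $t\ge T_s$, where $T_s$ is independent of the dynamics and the attacks.
- **(O3)** $\sup_t|\check y_i(t)|$ has a bound that depends only on the design data and the initial measurements.

Parts (O1) and (O2) are the objective of [1] with a uniform settling time. Part (O3) limits output spikes.

**Assumption 1.** Each $f_{i,k}$ is measurable in $t$. On bounded sets of states, it is bounded and Lipschitz in the state, uniformly in $t$.

**Assumption 2.** Each $\varrho_{i,k}$ is an $\alpha$-weight.

**Assumption 3.** Each $b_{i,k}$ is bounded, measurable and $p$-exciting.

Let $\mathcal C(\alpha,p)$ be the class of all systems, attacks and initial states that satisfy these assumptions. None of the constants involved is known. Lipschitz sensor weights, together with coefficients of fixed sign that are bounded away from zero, fall under $\alpha=p=1$.

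**Lemma 1.** Let $p(1-\alpha)<1$. If $b$ is $p$-exciting and $\theta$ is an $\alpha$-weight, then $\theta b$ is $p$-exciting.

*Proof:* Fix a window $[t,t+\delta]$ and put $\Phi=\max_{s\le\delta}|\int_t^{t+s}\theta b|$. Write $b=\theta^{-1}\cdot\theta b$ and replace $\theta^{-1}$ by its interpolant with mesh $h=\delta^p$. By (1) and integration by parts,
$$c\delta^p\le\max_{s\le\delta}\Big|\int_t^{t+s}b\,\Big|\le C\Phi(1+\delta h^{\alpha-1})+C\delta h^\alpha,$$
with $C$ independent of $t$ and $\delta$. As $\delta\to0$, we have $\delta h^{\alpha-1}=\delta^{1-p(1-\alpha)}\to0$ and $\delta h^\alpha=o(\delta^p)$. Hence $\Phi\ge c'\delta^p$ for small $\delta$. ∎

The hypothesis $p(1-\alpha)<1$ holds for $p\le2/(2-\alpha)$, and also for slightly larger $p$.

## III. Design of Distributed Adaptive Resilient Controllers

### A. Finite-time Distributed Reference Systems

We take the reference systems from [1]:
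$$\dot s_i=-k_0|\varpi_i|^{a}\operatorname{sign}(\varpi_i),\qquad \varpi_i=\sum_{j\in\mathbf N_i}(s_i-s_j),\tag{4}$$
with $k_0>0$ and $0<a<1$.

**Lemma 2** ([1, Theorem 1]). There are a constant $s_0$ and a finite time $T_0$ such that $s_i(t)=s_0$ for all $i$ and $t\ge T_0$. The time $T_0$ has an explicit bound in terms of $s(0)$, $k_0$, $a$ and the graph.

The solution of (4) is unique, because $\max_i(s_i-\tilde s_i)$ is nonincreasing for any two solutions $s,\tilde s$. Choose $T_r>0$ and set
$$r_i(t)=s_i(t)+\big(\check y_i(0)-s_i(0)\big)\max\{0,1-t/T_r\}.\tag{5}$$
Then $r_i$ is bounded and Lipschitz, starts at $\check y_i(0)$, and equals $s_0$ from $T_s=\max\{T_0,T_r\}$ on.

### B. Distributed Resilient Controllers

The controller is a cascade of $n$ copies of one scalar module. The module maps a continuous error $z$ with $z(0)=0$ to a command $v$.

*Levels.* For $j=2,3,\dots$, divide $[1-\frac1j,\,1-\frac1{j+1}]$ into $2^j$ steps of length
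$$\gamma_j=\frac{2^{-j}}{j(j+1)}.$$
List all division points as $\frac12=c_1<c_2<\cdots<1$. The index $l$ belongs to *block $j$* if $1-\frac1j\le c_l<1-\frac1{j+1}$.

*Gains.* Let $(\lambda_j)$ enumerate the rational numbers in $[2,\infty)$, and put $K_j=2^{j\lambda_j}$.

*Switching rule.* The module has a counter $l$, initially $0$. In phase $0$ it applies $v=0$ until $|z|=\frac12$, and then enters phase $1$. In a phase $l\ge1$ of block $j$ it applies
$$v=(-1)^lK_j\,\varphi(t)\,\big(c_{l+2}-|z|\big),\tag{6}$$
and proceeds as follows.

1. The envelope $\varphi$ starts at $0$ and rises with slope $K_j^2$ until it saturates at $1$.
2. The phase is *triggered* when $|z|=c_{l+1}$ or $z=0$ first occurs. From then on, $\varphi$ falls with slope $K_j^2$.
3. The phase ends at the first time, from the trigger on, at which $v=0$. The counter is then reset to $0$ if $|z|\le\frac14$, and is increased by one otherwise.

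The command vanishes at both ends of each phase, so $v$ is continuous. It also vanishes when $|z|=c_{l+2}$. By induction, a phase $l\ge1$ therefore starts with $\frac14<|z|\le c_{l+1}$ and satisfies
$$|z|\le c_{l+2}<1\tag{7}$$
throughout. A phase has zero length only if it starts at $|z|=c_{l+1}$, and the next phase then has positive length.

Agent $i$ feeds its $k$th module with $z_{i,k}$ and calls the resulting command $v_{i,k}$, where
$$z_{i,1}=\frac{\check y_i-r_i}{\epsilon_i},\qquad z_{i,k}=\check x_{i,k}-\check x_{i,k}(0)-v_{i,k-1}\ \ (k\ge2),\qquad u_i=v_{i,n}.\tag{8}$$

**Remark 1.** Under (6), the logarithm of the margin $c_{l+2}-|z|$ moves like $\pm K_j$ times the integral of the control coefficient. To pass one level, the attacker must halve the margin. Passing the next level requires the opposite displacement of the integral. Passing a whole block thus forces the integral to stay almost constant for a long time, which Assumption 3 forbids.

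### C. Stability Analysis

**Lemma 3.** Let $p(2-\alpha)<2$. Suppose that the module operates on $[0,t_m)$, $t_m\le\infty$, with
$$z(t)=\theta(t)\Big[w(t)+\int_0^tbv\Big],\tag{9}$$
where $\theta$ is an $\alpha$-weight, $b$ is $p$-exciting, and $w$ is $\alpha$-Hölder on $[0,t_m)$. Then the counter is bounded, $v$ is bounded and $\alpha$-Hölder, and every bounded subset of $[0,t_m)$ meets only finitely many phases.

*Proof:* By Lemma 1, $G=|\theta|b$ is $p$-exciting. Let $j\to\infty$ along a subsequence on which $\lambda_j\to2/\alpha$. Write $K=K_j$, $\gamma=\gamma_j$, $\omega=K^{-\alpha}$ and $\beta=\omega/\gamma$. Then
$$K=2^{2j/\alpha+o(j)},\qquad\beta=2^{-j+o(j)}.\tag{10}$$
All constants below are independent of $j$, $l$ and time. Suppose that the counter is unbounded. Then for every $j$ there is a run of consecutive phases through all indices of block $j$. Take $j$ large in the subsequence.

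*Step 1: The margin.* In block $j$ we have $|v|\le K$, and a phase ends at most $K^{-2}$ after its trigger. By (7), the bracket in (9) is bounded. Hence $z$ moves by $O(K^{-2\alpha}+K^{-1})=O(\omega)$ after a trigger. A trigger at $z=0$ would therefore reset the counter. So every phase $l$ of the run is triggered at $|z|=c_{l+1}$, and $z$ does not vanish during the run. Let $\sigma$ be the constant sign of the bracket in (9).

Discard the first and the last phase of the run. Let a remaining phase $l$ occupy $[t_l,t_{l+1}]$, and put $E=c_{l+2}-|z|$ there. Then
$$E(t_l)=2\gamma+O(\omega),\qquad E(t_{l+1})=\gamma+O(\omega),\qquad\gamma/2\le E\le1.\tag{11}$$

*Step 2: A logarithmic identity.* By (9),
$$\frac E{|\theta|}=\Big(\frac{c_{l+2}}{|\theta|}-\sigma w\Big)-\sigma\int_0^tbv.$$
The term in parentheses is $\alpha$-Hölder, uniformly in $l$. Replace it by its interpolant with mesh $1/K$, and call the resulting right-hand side $Y$. By (1) and (6),
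$$Y=E/|\theta|+O(\omega),\qquad\dot Y=-\sigma(-1)^lK\varphi GY+O(K\omega).$$
By (10) and (11), $Y$ is at least a positive constant times $\gamma$. Therefore
$$\frac{d}{dt}\ln Y=-\sigma(-1)^lK\varphi G+O(K\beta),\qquad\ln Y=\ln E-\ln|\theta|+O(\beta).$$
Within the phase, $\varphi=1$ outside a set of length at most $2K^{-2}$. Also, $\ln|\theta|$ changes by $O(\omega[1+K(t-t_l)])$ on $[t_l,t]$. Since $K^{-1}\le\omega\le\beta$, integration gives
$$\ln\frac{E(t)}{E(t_l)}=-\sigma(-1)^lK\int_{t_l}^tG+O\big(\beta[1+K(t-t_l)]\big),\qquad t\in[t_l,t_{l+1}].\tag{12}$$

*Step 3: Cancellation.* At $t=t_{l+1}$, the left side of (12) equals $-\ln2+O(\beta)$. Since $G$ is bounded and $\beta$ is small, $t_{l+1}-t_l\ge c_*/K$ for a constant $c_*>0$. Consequently
$$\int_{t_l}^{t_{l+1}}G=\sigma(-1)^l\frac{\ln2}K+O\big(\beta(t_{l+1}-t_l)\big).\tag{13}$$
The $2^j-2$ remaining phases together last at least $\tau=c_*2^{j-1}/K$. Let $t'$ be the start of the first one, and let $t\in[t',t'+\tau]$. Sum (13) over the phases completed by time $t$. The main terms alternate, so they contribute at most $(\ln2)/K$. For the unfinished phase use (12), whose left side is at most $\ln(2/\gamma)=O(j)$ in absolute value. This yields $|\int_{t'}^tG|=O(j/K+\beta\tau)$.

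By (10), $\tau=2^{-j(2-\alpha)/\alpha+o(j)}$, so we have shown that
$$\mu_G(\tau)\le2^{-2j/\alpha+o(j)}.$$
On the other hand, $\mu_G(\tau)\ge c\tau^p=2^{-p(2-\alpha)j/\alpha+o(j)}$. These bounds contradict $p(2-\alpha)<2$ for large $j$. Hence the counter is bounded.

*Step 4: Regularity.* Only finitely many gains are used, so $v$ is bounded. By (7) and (9), $z$ is $\alpha$-Hölder. Thus $v$ is $\alpha$-Hölder on each phase with a common constant. It vanishes at all ends of phases, so it is $\alpha$-Hölder on $[0,t_m)$.

Between two successive entries into phase $1$, $|z|$ falls from $\frac12$ to $\frac14$. This takes a time bounded away from zero, and the number of intervening phases is bounded. ∎

**Theorem 1.** Consider the MAS (2) under the attacks (3). Suppose that Assumptions 1–3 hold for some $\alpha\in(0,1]$ and $p\ge1$ with $p(2-\alpha)<2$. Then the local controller (4)–(8), which does not depend on $\alpha$ or $p$, achieves (O1)–(O3). More precisely:

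(i) The closed loop is well posed, the inputs are continuous, and switching times do not accumulate. All states, inputs and counters are bounded.

(ii) $|\check y_i(t)-r_i(t)|<\epsilon_i$ for all $t\ge0$.

(iii) $|y_i(t)-y_j(t)|<2\bar\epsilon/\underline\varrho_o$ for all $t\ge\max\{T_0,T_r\}$.

*Proof:* Given the references, the agents are decoupled, so we drop the index $i$. Between switching events, the closed-loop vector field is measurable in $t$ and locally Lipschitz in $x$. Hence there is a unique solution on a maximal interval $[0,t_m)$. If $t_m<\infty$, then either $x$ is unbounded or events accumulate at $t_m$. By (7), $|z_k|<1$ on $[0,t_m)$ for every $k$.

Put $d_1=r$ and $d_k=\check x_k(0)+v_{k-1}$ for $k\ge2$. Suppose inductively that $x_1,\dots,x_{k-1}$ are bounded and that $d_k$ is bounded and $\alpha$-Hölder. This is true for $k=1$. We have
$$z_k=\theta_k(x_k-d_k/\varrho_k),\qquad\theta_1=\varrho_o/\epsilon,\quad\theta_k=\varrho_k\ \ (k\ge2),$$
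so $x_k$ is bounded.

For $k<n$, substitute $x_{k+1}=(v_k+z_{k+1}+\check x_{k+1}(0))/\varrho_{k+1}$ in (2). Then $z_k$ has the form (9) with $b=g_k/\varrho_{k+1}$ and
$$w=x_k(0)-\frac{d_k}{\varrho_k}+\int_0^t\Big[f_k+b\,\big(z_{k+1}+\check x_{k+1}(0)\big)\Big].$$
For $k=n$, the same holds with $b=g_n\varrho_a$ and integrand $f_n$. In both cases the integrand is bounded, so $w$ is $\alpha$-Hölder. By Assumption 3 and Lemma 1, $b$ is $p$-exciting. Lemma 3 shows that $v_k$ is bounded and $\alpha$-Hölder, which completes the induction.

Thus $x$, $u$ and all counters are bounded, and events do not accumulate in finite time. Hence $t_m=\infty$ and (i) holds. Statement (ii) is the inequality $|z_1|<1$, and it implies (O3). For $t\ge T_s$ we have $|\varrho_oy_i-s_0|<\epsilon_i$ for every $i$, which gives (iii). ∎

**Remark 2.** If $\alpha$ is known, one can take $\lambda_j\equiv2/\alpha$. The bounds on the inputs and internal states depend on the unknown constants and may be very large. No claim is made about their size.

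### D. A Further Discussion of the Threshold

**Theorem 2.** Let $\alpha\in(0,1]$.

(i) If $p(2-\alpha)>2$ and $n\ge2$, no deterministic strategy makes the closed loop well posed throughout $\mathcal C(\alpha,p)$. This remains true when the dynamics are known up to one bounded disturbance, all $g_{i,k}\equiv1$, and only the actuator and the last sensor of one agent are attacked.

(ii) If $p(2-\alpha)\ge2$ and $n\ge1$, no local deterministic strategy achieves both (O1) and (O3) throughout $\mathcal C(\alpha,p)$.

In both parts, the defeating control coefficients can be taken bounded away from zero in absolute value.

Together, Theorems 1 and 2 give the following characterization.

**Corollary 1.** For every order $n$, a local deterministic strategy achieving (O1)–(O3) throughout $\mathcal C(\alpha,p)$ exists if and only if $p(2-\alpha)<2$.

The proof of Theorem 2 starts from an attack that always opposes the controller. That attack need not be $p$-exciting. The next lemma, proved in Appendix I, adds the missing excitation in a form that a sensor weight can hide.

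**Lemma 4.** Let $\eta=p(2-\alpha)-2\ge0$ and $0<t_*\le1$. Let $b^0:[0,t_*)\to\{-1,1\}$ and $\tilde u:[0,t_*)\to\mathbb R$ be measurable. Suppose that $b^0\tilde u\ge-1$ and that, for some $A>0$,
$$\int_0^t|\tilde u|\le A(t_*-t)^{-\eta},\qquad t<t_*.\tag{14}$$
Then there is a measurable function $\pi$ with $|\pi|\le\frac14$ such that:

- $M(t)=\int_0^t\pi\tilde u$ is $\alpha$-Hölder on $[0,t_*)$;
- $b^0+\pi$, continued by $1$ from $t_*$ on, is $p$-exciting.

*Proof of Theorem 2:* The class $\mathcal C(\alpha,p)$ grows with $p$. In (i), we may thus decrease $p$ so that $\eta>0$ and $p(1-\alpha)<1$. In (ii), we may assume $\eta=0$.

(i) Fix an integer $q>1/\alpha$. Let agent 1 be
$$\dot x_k=x_{k+1}\ \ (k\le n-2),\qquad\dot x_{n-1}=x_n+o(t),\qquad\dot x_n=x_n^{q+1}+\varrho_au,$$
and let the other agents be unattacked integrator chains. Suppose that some deterministic strategy is well posed for all initial states, bounded disturbances $o$ and admissible attacks.

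*Step 1: An opposing attack.* Take $o=0$, all sensor weights equal to $1$, and $x_n(0)=2$. We define an actuator weight $b^0$ recursively, starting at $t_0=0$. The values of $b^0$ on $[0,t_m)$ determine $u(t_m)$. Continue $b^0$ by the constant $\operatorname{sign}u(t_m)$, with $\operatorname{sign}0=1$. This attack has finitely many reversals, so it is admissible and its solution is global. Along that solution, let
$$t_{m+1}=\inf\{t>t_m:|u(t)-u(t_m)|\ge1\},$$
and retain $b^0$ on $[t_m,t_{m+1})$. Right-continuity gives $t_{m+1}>t_m$.

On each of these intervals, $b^0u\ge-1$ and $b^0u\ge|u|-2$. The resulting trajectory $x^0$ of $x_n$ therefore stays at or above $2$ and satisfies
$$\dot x^0\ge\tfrac12(x^0)^{q+1}+|u|.\tag{15}$$
In particular, $\frac d{dt}(x^0)^{-q}\le-q/2$. So all $t_m$ are finite and increase to some $t_*\le1$, and
$$q\,x^0(t)^q\le\frac2{t_*-t}.\tag{16}$$
Right-continuity also gives $|u(t_{m+1})-u(t_m)|\ge1$. Hence $u$ has no finite left limit at $t_*$.

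Put $\tilde u=u/x^0$. Then $b^0\tilde u\ge-1$, and (15) and (16) give
$$\int_0^t|\tilde u|\le\ln\frac{x^0(t)}2\le\ln\frac1{t_*-t}.\tag{17}$$
Since $\eta>0$, (14) holds. Let $\pi$ and $M$ be given by Lemma 4, and extend $M$ continuously to $t_*$.

*Step 2: A sensor weight that hides $\pi$.* Put $\nu=q(x^0)^q$ and $\Lambda(t,s)=\exp(-\int_t^s\nu)$, where $\Lambda(t,t_*)$ may be zero. Define
$$R(t)=\Lambda(t,t_*)e^{qM(t_*)}+\int_t^{t_*}\nu(s)\Lambda(t,s)e^{qM(s)}\,ds.$$
This is a weighted average of $e^{qM}$ over $[t,t_*]$, and $\dot R=\nu(R-e^{qM})$. Hence $R$ is bounded and bounded away from zero, and $|R-e^{qM}|\le C(t_*-t)^\alpha$. By (16), $|\dot R|\le2C(t_*-t)^{\alpha-1}$, so $R$ is $\alpha$-Hölder.

Let $\varrho=R^{1/q}e^{-M}$ before $t_*$, and $\varrho=1$ from $t_*$ on. Then $\varrho$ is an $\alpha$-weight. On $[0,t_*)$ it satisfies $|\varrho-1|=O((t_*-t)^\alpha)$ and
$$\dot\varrho/\varrho=(x^0)^q(1-\varrho^{-q})-\pi\tilde u.$$
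Since $\dot x^0/x^0=(x^0)^q+b^0\tilde u$, the function $x=x^0/\varrho$ solves
$$\dot x=x^{q+1}+\frac{b^0+\pi}{\varrho}\,u.\tag{18}$$

*Step 3: The contradiction.* Now use the sensor weight $\varrho$ on $x_n$, the initial value $x_n(0)=2/\varrho(0)$, and the actuator weight $\varrho_a=(b^0+\pi)/\varrho$, continued by $1$. By Lemmas 4 and 1, $\varrho_a$ is $p$-exciting, and $|\varrho_a|$ is bounded away from zero. Take $o=x^0-x$ before $t_*$ and $o=0$ afterwards. By (16), $|o|=O((t_*-t)^{\alpha-1/q})$, so $o$ is bounded.

These data belong to $\mathcal C(\alpha,p)$. By (18), they admit a solution on $[0,t_*)$ with $x_n=x$ and with all other states, all measurements and all inputs as in Step 1. Its input has no finite left limit at $t_*$, contrary to well-posedness.

(ii) Let the first equation of agent 1 be $\dot x_1=x_1^{q+1}+b(t)u^\circ$. For $n=1$, take $b=\varrho_a$ and $u^\circ=u$. For $n\ge2$, take $b=g_{1,1}$ and $u^\circ=x_2$, and let $x_2,\dots,x_n$ form an unattacked integrator chain.

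Repeat Step 1 with $(x_1,u^\circ)$ in place of $(x_n,u)$. Each interval $[0,t_m]$ is part of an admissible run, and all these runs have the same initial measurements. So (O3) bounds $x^0$ on $[0,t_*)$, and the first inequality of (17) gives (14) with $\eta=0$.

Apply Step 2, and take $\varrho_o=\varrho$, $b=(b^0+\pi)/\varrho$ and $x_1(0)=2/\varrho(0)$. The strategy is local, so the changed measurements of the other agents do not affect agent 1. Its measurements and input are reproduced on $[0,t_*)$. Again $u^\circ$ has no finite left limit at $t_*$, which contradicts (O1). ∎

**Remark 3.** In part (ii) with $n\ge2$, the reversing coefficient is $g_{1,1}$. We do not decide whether reversals of the actuator alone suffice exactly on the curve for $n\ge2$. Above the curve they do, by part (i).

Some restriction on reversals is needed even if the controller is *randomized*, that is, if it depends measurably on a random seed hidden from the attacker.

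**Theorem 3.** Let an agent with unattacked sensors obey $\dot x_k=x_{k+1}$ for $k<n$ and $\dot x_n=1+\varrho_au$. Suppose that a randomized strategy is almost surely well posed for each measurable $\varrho_a:[0,\infty)\to\{-1,1\}$. Then for one such $\varrho_a$, independent of the seed, $(x_n,u)$ is almost surely unbounded.

*Proof:* See Appendix II.

**Remark 4.** As worded, Assumption 3 of [1] bounds only the magnitude of $\varrho_{ai}$, while the analysis there uses a fixed sign. Theorem 3 shows that no controller meets (O1) under the magnitude bound alone.

## IV. Illustrative Examples

The examples are analytical. Assume $|b|\ge\underline b>0$ throughout.

*Bounded reversal rate.* Suppose that $b$ reverses at most $N_0$ times in each unit interval. Every window of length $\delta\le1$ contains a reversal-free interval of length $\delta/(N_0+1)$. Hence $\mu_b(\delta)\ge\underline b\delta/(2N_0+2)$, and $p=1$. Theorem 1 thus covers every bounded reversal rate, even an unknown one, together with every Hölder exponent $\alpha>0$.

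*Accumulating reversals.* Let $b$ reverse at the times $1-m^{-\kappa}$, $m=2,3,\dots$, with $\kappa>0$. At distance at least $\delta/4$ from $t=1$, successive reversals are at least $c\delta^{1+1/\kappa}$ apart. So $b$ is $p$-exciting with $p=1+1/\kappa$, and Theorem 1 applies when $\kappa>(2-\alpha)/\alpha$. For Lipschitz sensor weights this reads $\kappa>1$. For the nowhere differentiable weight $5+\sum_{m\ge0}2^{-m/2}\cos(2^mt)$, which has $\alpha=\frac12$, it reads $\kappa>3$.

## V. Conclusion

For local deterministic controllers under Assumptions 1–3, resilient consensus in the sense of (O1)–(O3) is achievable exactly when $p(2-\alpha)<2$, and one model-free controller covers the whole region. Rougher sensor deception strictly lowers the tolerable speed of reversal, because it can hide more of the actuator's effect. The exact threshold for randomized controllers and the least necessary input amplitude are not determined here.

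## Appendix I: Proof of Lemma 4

Note that $\eta\ge0$ implies $p>1$. Let $\hat u=\tilde u$ where $b^0\tilde u\ge0$, and $\hat u=0$ elsewhere. Then $|\tilde u-\hat u|\le1$, so it suffices to prove the Hölder property with $\hat u$ in place of $\tilde u$.

*Construction.* For each generation $m\ge1$, divide $[0,t_*)$ into intervals of length $\delta=2^{-m}t_*$ and omit the last one. Each remaining interval $J$ satisfies $\int_J|\hat u|\le A\delta^{-\eta}$ by (14). Divide $J$ into $Q$ equal cells, and put
$$Q=4\lceil\delta^{1-p}\rceil,\qquad h=\delta/Q\in[\delta^p/8,\ \delta^p/4],\qquad U=32A\delta^{-1-\eta}.$$
If some cell has $|\int b^0|\ge h/2$, call $J$ *unbalanced* and put $\pi_J=0$.

Otherwise, each sign of $b^0$ occupies more than a quarter of every cell. Fewer than $Q/4$ cells have $\int|\hat u|>Uh/8$. We can thus select $Q/4$ cells with $\int|\hat u|\le Uh/8$ in each half of $J$.

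In a selected cell, $|\hat u|>U$ on a set of measure at most $h/8$. So the cell contains sets $S^+$ and $S^-$ of measure $h/8$ on which $|\hat u|\le U$, with $b^0=\pm1$ on $S^\pm$. Since $\int_{S^+}\hat u\ge0\ge\int_{S^-}\hat u$, some convex combination $\chi$ of their indicator functions satisfies
$$\int\chi\hat u=0,\qquad\int\chi=h/8.$$
With $c_p=1-2^{1-p}$ and a sign to be chosen, put
$$\pi_J=\pm\frac{c_p}Q\Big(\sum_{\text{left half}}\chi-\sum_{\text{right half}}\chi\Big),\qquad\pi=\sum_J\pi_J.$$
The first two sums run over the selected cells. Since $1/Q\le2^{-m(p-1)}/4$, the series for $\pi$ converges uniformly and $|\pi|\le\frac14$.

*Excitation.* Let $D_J(f)$ be the integral of $f$ over the left half of $J$ minus its integral over the right half. Every $\pi_{J'}$ has mean zero. Hence $D_J(\pi_{J'})=0$ whenever $J'\ne J$ belongs to the same or a later generation. For a balanced $J$, $|D_J(\pi_J)|=c_ph/16$. Choosing the signs generation by generation, we can therefore ensure
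$$|D_J(b^0+\pi)|\ge c_ph/16$$
for every balanced $J$. An unbalanced $J$ has a cell with $|\int(b^0+\pi)|\ge h/4$. In either case, $J$ has a subinterval with $|\int(b^0+\pi)|\ge c_p|J|^p/256$.

Consider a window of length $\delta'\le1$. Either at least half of it lies in $[t_*,\infty)$, where the coefficient is $1$, or its first half lies in $[0,t_*)$. In the latter case, its first quarter contains a dyadic interval $J$ with $|J|\ge\delta'/16$, and this $J$ is not the last of its generation. So $b^0+\pi$ is $p$-exciting.

*Regularity.* Let $M_m(t)=\int_0^t\sum_J\pi_J\hat u$, with the sum over generation $m$. Write $h_m,Q_m,U_m$ for the parameters of that generation. The function $M_m$ vanishes at all cell endpoints and on the omitted interval. Its Lipschitz constant is at most
$$U_m/Q_m=32A\,h_m\,\delta^{-p(2-\alpha)}\le32A\,h_m^{\alpha-1}.$$
Thus
$$|M_m(t)-M_m(s)|\le64A\min\{h_m^\alpha,\ |t-s|h_m^{\alpha-1}\}.$$
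Up to a factor of two, $(h_m)$ is a geometric sequence. For $\alpha<1$, sum the first bound over $h_m\le|t-s|$ and the second over $h_m>|t-s|$. The total is $O(|t-s|^\alpha)$.

For $\alpha=1$, generation $m$ contributes at time $t$ only if $|\hat u(t)|\le U_m$. We have $1/Q_m\le32A/U_m$ and $U_{m+1}\ge2U_m$. Hence
$$|\pi\hat u|\le\sum_{m:\,U_m\ge|\hat u|}32A\,|\hat u|/U_m\le64A,$$
and $M$ is Lipschitz. ∎

## Appendix II: Proof of Theorem 3

Write $b=\varrho_a$, and let $\operatorname{sat}_m$ be the projection onto $[-m,m]$. By causality, expectations on $[0,t)$ depend only on $b|_{[0,t)}$.

*Claim.* Given $b$ on $[0,T)$ and an integer $m\ge1$, there is an extension to $[T,T+m)$ such that $X(t)=\int_T^tb\operatorname{sat}_m(u)$ satisfies $\mathbb E\,X(T+m)^2\le1/m$.

Put $Z=2X\operatorname{sat}_m(u)$. Then $|Z|\le2m^3$ and $X(T+m)^2=\int_T^{T+m}bZ$. Given $b$ up to the left end of an interval $I$, call $I$ *$\kappa$-forced* if every extension of $b$ over $I$ gives $\mathbb E\int_IbZ\ge\kappa|I|$. If the claim fails, $[T,T+m)$ is $\kappa_0$-forced with $\kappa_0=m^{-2}$.

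Let $I$ be $\kappa$-forced and let $0<\kappa'<\kappa$. Divide $I$ into $Q$ equal cells with $2m^3/Q<\kappa-\kappa'$, and extend $b$ cell by cell. On a cell that is not $\kappa'$-forced, choose an extension that witnesses this. On the first $\kappa'$-forced cell $J$, put $b=1$ on the left half and $b=-1$ on the right half. A second $\kappa'$-forced cell $I'$ must appear, since otherwise
$$\mathbb E\int_IbZ\le(\kappa'+2m^3/Q)|I|<\kappa|I|.$$
Stop at the left end of $I'$ and repeat the procedure inside $I'$.

Use a decreasing sequence of values $\kappa'>\kappa_0/2$. We obtain successive intervals $J_1,J_2,\dots$ that accumulate from the left at some $t_*$. Continue $b$ by $1$ from $t_*$ on. For every $l$,
$$\int_{J_l}b=0,\qquad\mathbb E\,\frac1{|J_l|}\int_{J_l}bZ\ge\frac{\kappa_0}2.$$
But $Z$ almost surely has a left limit at $t_*$, so these averages tend to zero almost surely. Bounded convergence gives a contradiction, and the claim follows.

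Apply the claim on consecutive intervals of lengths $m=1,2,\dots$. Let $\Omega_m$ be the event that $\sup|u|\le m$ and $\sup|x_n|\le(m-1)/2$. On $\Omega_m$, the increment of $x_n$ over the $m$th interval is $m+X(T+m)$, so $X(T+m)\le-1$. Hence $\mathbb P(\Omega_m)\le1/m$. The events $\Omega_m$ increase to the event that $(x_n,u)$ is bounded, which therefore has probability zero. ∎
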